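# A Data-Rate Theorem for Generic Slowly Switched Linear Systems Under DoS Attack, With or Without ACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the data rate needed to stabilize a slowly switched linear system under denial-of-service (DoS) attack. The plant is noise-free, has $n\ge2$ states and controllable modes, and satisfies a generic Lie-algebraic condition. The attack obeys the usual frequency and duration constraints with arbitrary offsets, and can remove a long-run fraction $\rho<1$ of the packets. Let $\lambda_{p,i}$ be the real parts of the eigenvalues of mode $p$, and suppose that their maximum $\bar\lambda$ is positive. The critical rate is

$$R^*=\max_p\sum_{i=1}^n\Big(\lambda_{p,i}+\frac{\rho}{1-\rho}\,\bar\lambda\Big)^+ .$$

Above $R^*$, and for all large dwell times, the state is driven exponentially to zero without acknowledgments (ACK), without a separate mode channel, and with zero input whenever a packet is lost. Below $R^*$, and for every dwell time, a periodic attack with sufficiently long bursts defeats every deterministic causal scheme. This includes schemes that have ACK, receive the sampled mode for free, and act during the attack. If switches occur exactly at sampling instants, the critical rate drops to that of the worst single mode, which can be almost $n$ times smaller. Any positive timing jitter restores $R^*$.

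## I. Introduction

A linear plant can be stabilized over a digital channel when the data rate exceeds the sum of the positive real parts of its eigenvalues, and not when the rate is smaller [1]. Requiring a decay rate $\alpha$ shifts each eigenvalue by $\alpha$ in this formula [2]. Under the DoS model of De Persis and Tesi [3], Feng et al. [4] showed that it suffices to divide the classical rate by the fraction $1-\rho$ of delivered packets.

For switched systems, Liberzon [5] gave a quantized controller that works when switching is slow enough, and Yang and Liberzon [6] added disturbances. Berger and Jungers characterized the rate for state observation when the decoder knows the switching signal [7]. They also obtained finite sufficient rates for stabilization when it does not [8]. Unknown switching can make estimation entropy infinite [9], and parametric uncertainty raises the rate needed for stabilization [10].

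Switching, quantization and DoS attack were treated together by Yan et al. [11] and by Zhao, Zuo, Wang, Zhang and Shi [12], whose work is the starting point here. The latter compare active controllers, which act during an attack, with passive ones, which do not. They also compare networks with and without ACK, and propose placing the switches at sampling instants. All their conditions are sufficient ones. They therefore do not tell how much attack a given rate can withstand, or which design choices move that limit.

This paper answers both questions for noise-free, generic plants with controllable modes, when the dwell time may be large and the offsets in the attack constraints are arbitrary. The main contributions are as follows.

1. No dwell time makes a rate below $R^*$ sufficient (Theorem 1). The proof shows that a bounded number of slightly uncertain switching instants spreads any two states into a set of full-order volume, whatever input is applied (Lemma 2). As a result, even stable eigenvalues can cost bits.
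2. Every rate above $R^*$ is sufficient for a passive controller without ACK, with the mode information counted in the rate (Theorem 2). Thus neither ACK nor active control changes the critical rate.
3. Switching exactly at sampling instants does change it, by a factor that can approach $n$ (Theorem 3). This gain disappears under arbitrarily small jitter (Corollary 1).

To my knowledge, these are the first matching necessary and sufficient rate conditions for switched systems under DoS attack.

**Table I. Notations**

| Symbol | Definition |
|---|---|
| $\tau_s$, $t_k=k\tau_s$ | sampling period and sampling instants |
| slot $k$ | the interval $[t_k,t_{k+1})$ |
| $\Phi(t,s)$ | transition matrix of $\dot x=A_{\sigma(t)}x$ |
| $\Vert\cdot\Vert$, $y^+$ | Euclidean or induced norm; $\max\{y,0\}$ |
| $\mathrm{vol}_d$ | outer Lebesgue measure on $\mathbb R^d$ |
| $SL_n$, $\mathfrak{sl}_n$ | real $n\times n$ matrices of determinant one; of trace zero |

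## II. Problem Formulation

Consider the switched system

$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(t)\in\mathbb R^n,\quad n\ge2, \tag{1}$$

where $\sigma(t)\in\{1,\dots,m\}$ is piecewise constant and right-continuous. A bound $\|x(0)\|\le E_0$ with $E_0>0$ is known.

Let $\mathcal S(\tau_d,\varepsilon)$ be the set of switching signals whose switching instants are at least $\tau_d$ apart, each lying within $\varepsilon$ of a sampling instant. We call $\tau_d$ the dwell time and $\varepsilon$ the jitter. For $\varepsilon\ge\tau_s/2$, only the dwell time is constrained.

Let $\lambda_{p,1},\dots,\lambda_{p,n}$ be the real parts of the eigenvalues of $A_p$, with multiplicity. Throughout, $\bar\lambda=\max_{p,i}\lambda_{p,i}>0$.

### A. DoS Attack via a Network

At each $t_k$ the encoder sends a packet containing one of $M\ge2$ symbols. The data rate is $R=(\log M)/\tau_s$, with natural logarithms. The packet is lost if $t_k$ lies in one of the disjoint attack intervals $\{h_i\}\cup[h_i,h_i+\tau_i)$, and is delivered at once otherwise.

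**Assumption 1 (DoS frequency [3]).** At most $n_0+(t-s)/\tau_D$ attack intervals begin in any interval $[s,t)$.

**Assumption 2 (DoS duration [3]).** The attack occupies a length of at most $\kappa+(t-s)/T$ in any interval $[s,t)$.

The parameters $T$ and $\tau_D$ are fixed, with

$$\rho=\frac1T+\frac{\tau_s}{\tau_D}\in(0,1).$$

The offsets $n_0,\kappa\ge0$ are arbitrary, as in [3], [4]. An interval of length $\tau$ contains at most $1+\tau/\tau_s$ sampling instants. Hence, with $\bar\kappa=\kappa/\tau_s+n_0+1$,

$$\text{at most }\bar\kappa+\rho j\text{ of any }j\text{ consecutive packets are lost.} \tag{2}$$

### B. Control Strategies

A scheme consists of a deterministic encoder and a deterministic controller, which includes the decoder. Two classes are considered.

- **Strategy A (active, with ACK).** Packet $k$ is any function of $x$ and $\sigma$ on $[0,t_k]$ and of the entire attack signal. The input on slot $k$ is any integrable function determined by the packets delivered up to $t_k$, the entire attack signal, and $\sigma(t_0),\dots,\sigma(t_k)$.
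- **Strategy P (passive, without ACK).** Packet $k$ depends only on the samples $(x(t_i),\sigma(t_i))$, $i\le k$. The input on slot $k$ is an integrable function determined by the packets delivered up to $t_k$ and their arrival times. It is zero if packet $k$ is lost.

Strategy P is a special case of Strategy A. Necessity will be proved for A and sufficiency for P.

### C. Main Objective

**Assumption 3 (Controllability).** Every pair $(A_p,B_p)$ is controllable.

**Assumption 4 (Genericity).** The Lie algebra generated by $A_1,\dots,A_m$ contains $\mathfrak{sl}_n$.

Assumption 4 says that the iterated commutators of the $A_p$ span $\mathfrak{sl}_n$. This is a polynomial rank condition, and some pair of matrices satisfies it [13]. For $m\ge2$ it therefore holds on an open set of full measure.

**Definition 1.** The rate $R$ is *sufficient* for a strategy and a jitter $\varepsilon$ if some $\tau_d$ has the following property. For all $n_0,\kappa$ there are a scheme of that strategy and constants $C,\omega>0$ such that

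$$\|x(t)\|\le Ce^{-\omega t}E_0,\qquad t\ge0, \tag{3}$$

for all $\|x(0)\|\le E_0$, all $\sigma\in\mathcal S(\tau_d,\varepsilon)$ and all attacks obeying Assumptions 1–2.

The objective is to find the sufficient rates. Define

$$H(s)=\max_p\sum_{i=1}^n(\lambda_{p,i}+s)^+,\qquad R^*=H\Big(\frac{\rho\bar\lambda}{1-\rho}\Big),\qquad R^0=\frac{H(0)}{1-\rho}.$$

The function $H$ is continuous and increases strictly from $0$ to $\infty$ on $[-\bar\lambda,\infty)$. Let $\alpha$ be the unique solution of $H(\alpha)=R$. Then

$$R-R^*\ \text{ has the same sign as }\ (1-\rho)\alpha-\rho\bar\lambda. \tag{4}$$

## III. Limits of Active Quantized Control

### A. Effect of Uncertain Switching Instants

We will use an elementary fact. For every neighborhood $W$ of $I$ in $SL_n$ there is $c_W>0$ such that each $\xi\ne0$ admits a continuous map $e\mapsto a(e)\in W$ with

$$a(e)\xi=\xi+e,\qquad \|e\|\le c_W\|\xi\|. \tag{5}$$

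For $\xi=(1,0,\dots,0)^\top$, take the matrix with first column $\xi+e$ whose other columns are those of $(1+e_1)^{-1/(n-1)}I$. The general case follows by scaling and orthogonal conjugation. Applying (5) to $\pm e$ gives, for every matrix $Q$ with $n$ columns,

$$\|Qa\xi\|\ge c_W\|Q\|\,\|\xi\|\quad\text{for some }a\in W. \tag{6}$$

The first lemma is a version of the standard accessibility argument [14].

**Lemma 1 (Switching block).** Let Assumption 4 hold and let $\tau_d,\varepsilon>0$. There are modes $p_0,\dots,p_J$, an integer $\ell$, an invertible matrix $\Phi_0$, a neighborhood $V_0$ of $I$ in $SL_n$, and continuous functions $s_1(a)<\dots<s_J(a)$ on $V_0$ with the following properties.

1. Each $s_i(a)$ stays in the interior of one fixed slot and within $\varepsilon$ of a sampling instant.
2. The $s_i(a)$ cut $[0,\ell\tau_s)$ into intervals longer than $\tau_d$.
3. Running $p_0,\dots,p_J$ on these intervals gives the transition matrix $\Phi_0a$.

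We call this piece of switching signal a *block* with parameter $a$.

*Proof.* Let $\mathcal L$ be the span of all $P^{-1}(A_p-A_q)P$, where $P$ ranges over the group generated by the matrices $e^{tA_r}$, $t\in\mathbb R$. It is invariant under commutators with each $A_r$, hence with $\mathfrak{sl}_n$. Some $A_p-A_q$ is not scalar, since otherwise the modes would commute. Thus $\mathcal L\cap\mathfrak{sl}_n$ is a nonzero ideal of the simple algebra $\mathfrak{sl}_n$. It follows that $\mathcal L$ is $\mathfrak{sl}_n$ or $\mathbb R^{n\times n}$.

For a mode sequence and any $s\in\mathbb R^J$, put

$$P_i=e^{A_{p_{i-1}}(s_i-s_{i-1})}\cdots e^{A_{p_0}s_1},\qquad \Psi(s)=e^{A_{p_J}(\ell\tau_s-s_J)}P_J .$$

Then

$$\Psi^{-1}\,\partial\Psi/\partial s_i=P_i^{-1}(A_{p_{i-1}}-A_{p_i})P_i ,$$

which does not depend on $\ell$. Durations may be zero or negative in these formulas. We can therefore extend any sequence so that a new matrix in this list equals any prescribed $P^{-1}(A_p-A_q)P$, leaving the earlier ones unchanged.

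Hence, for some sequence, the differential of $\Psi$ has rank $\dim\mathcal L$ at some point. By analyticity it has this rank on a dense set. Choose $s^*$ in that set, and then $\ell$, so that properties 1 and 2 hold near $s^*$. Set $\Phi_0=\Psi(s^*)$.

If $\mathcal L=\mathbb R^{n\times n}$, then $\Phi_0^{-1}\Psi$ is a submersion into $\mathbb R^{n\times n}$ at $s^*$. If $\mathcal L=\mathfrak{sl}_n$, all the $A_p$ have the same trace, and $\Phi_0^{-1}\Psi$ is a submersion into $SL_n$. In both cases a local right inverse gives the functions $s_i(a)$. ∎

### B. Necessary Rate

**Theorem 1 (Instability).** Let Assumption 4 hold and let $R<R^*$. For all $\tau_d,\varepsilon>0$ there is an attack of some period $K\tau_s$, obeying Assumptions 1–2 for some $n_0,\kappa$, with the following property. For every scheme of Strategy A and any two distinct initial states $x',x''$, one of them and some $\sigma\in\mathcal S(\tau_d,\varepsilon)$ give

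$$\|x(jK\tau_s)\|\ge2^j\|x'-x''\|,\qquad j=1,2,\dots$$

The main obstacle in the proof is the input applied during the attack. It translates the state by an amount that depends on the switching instants, and no bound on it is available. Such translations can make rotated copies of a set overlap heavily, as in the Kakeya needle problem [15]. The next lemma shows that they cannot keep the volume small over $3n$ successive steps.

**Lemma 2 (Spreading).** For every neighborhood $V$ of $I$ in $SL_n$ there is $c>0$ with the following property. Let $g_1,\dots,g_{3n}:V\to\mathbb R^n$ be arbitrary continuous maps and let $y',y''\in\mathbb R^n$. Let $\mathcal Y$ be the set of all endpoints $y_{3n}$ of

$$y_j=a_jy_{j-1}+g_j(a_j),\qquad a_j\in V,\quad y_0\in\{y',y''\}.$$

Then, for every $1\le d\le n$ and every $d\times n$ matrix $\Pi$ with orthonormal rows,

$$\mathrm{vol}_d(\Pi\mathcal Y)\ge\big(c\,\|y'-y''\|\big)^d .$$

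*Proof.* By scaling, assume $\|y'-y''\|=1$. By translating the coordinates of $y_1,y_2,\dots$ in turn, assume $g_j(I)=0$. A step with $a_j=I$ then does nothing.

Fix a bounded path-connected neighborhood $W$ of $I$ with $W^{-1}WW\subset V$. For $i=1,\dots,n$ and $a,b\in W$, define

$$D_i(a,b)=g_{3i-1}(a)+a\,g_{3i-2}(b)-g_{3i-2}(ab).$$

This is the difference between the translations of two paths through steps $3i-2$ and $3i-1$ that have the same linear part $ab$. A constant $\delta>0$, depending only on $V$, will be fixed in Case 2.

**Case 1: for every $i$, some $a,b\in W$ give $\|D_i(a,b)\|>\delta$.**

For each $i$, fix such a pair and put $v_i=D_i(a,b)$ and $w_i=ab$. Let $a(t)$, $0\le t\le1$, be a path from $I$ to $a$ in $W$. Use $a(t)^{-1}w_i$ at step $3i-2$ and $a(t)$ at step $3i-1$. Together these steps act as

$$y\mapsto w_iy+\chi_i(t),$$

where $\chi_i$ is continuous and $\chi_i(1)-\chi_i(0)=v_i$.

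Do this for $i\le d$, use a matrix $r_i\in W$ at step $3i$, and use $I$ after step $3d$. Then $\Pi\mathcal Y$ contains a translate of

$$\sum_{i=1}^d\Pi Q_ir_i\,\chi_i([0,1]),\qquad Q_i=r_dw_d\cdots r_{i+1}w_{i+1},\quad Q_d=I. \tag{7}$$

Choose $r_d,\dots,r_1$ in this order, and write $z_i=\Pi Q_ir_iv_i$. Let $N_i$ be the orthogonal projection of $\mathbb R^d$ onto the orthogonal complement of $z_{i+1},\dots,z_d$. Then $\|N_i\Pi Q_i\|\ge\|Q_i^{-1}\|^{-1}$, which is bounded below in terms of $W$. By (6), we can choose $r_i$ so that $\|N_iz_i\|\ge c_1\delta$, with $c_1>0$ depending only on $W$. Hence

$$|\det(z_1,\dots,z_d)|\ge(c_1\delta)^d .$$

We now use [16, Theorem 4]. It states that if $d$ compact connected subsets of $\mathbb R^d$ contain $0$ and, respectively, linearly independent vectors $z_1,\dots,z_d$, then their sum has volume at least $|\det(z_1,\dots,z_d)|$. After translating each curve in (7), this gives $\mathrm{vol}_d(\Pi\mathcal Y)\ge(c_1\delta)^d$.

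**Case 2: for some $i$, $\|D_i\|\le\delta$ on $W\times W$.**

We show that the maps available at step $3i-2$ nearly have a common fixed point. Write $g=g_{3i-2}$. Fix a rational $\nu>1$, depending only on $W$, such that

$$\Lambda=\mathrm{diag}(\nu,\dots,\nu,\nu^{1-n})\in W .$$

Let $z=(I-\Lambda)^{-1}g(\Lambda)$ and $h(a)=g(a)+az-z$. Then $h(\Lambda)=0$, and for $a,b\in W$,

$$\|h(ab)-h(a)-a\,h(b)\|=\|D_i(a,I)-D_i(a,b)\|\le2\delta. \tag{8}$$

In the rest of this case, the neighborhoods and the constants in $O(\delta)$ depend only on $V$.

Let $a\in SL_n$ be close to $I$, and either diagonal or equal to $I$ except for one off-diagonal entry. Conjugation by $\Lambda$ multiplies each matrix entry by $1$, $\nu^n$ or $\nu^{-n}$. Hence $\Lambda a^l=a^{l'}\Lambda$, where $l'/l$ is one of these three numbers in lowest terms. Apply $h$ to both sides and expand by (8):

$$\Big(\Lambda\sum_{j=0}^{l-1}a^j-\sum_{j=0}^{l'-1}a^j\Big)h(a)=O(\delta).$$

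The matrix on the left is close to $l\Lambda-l'I$. The latter is invertible, because for $n\ge2$ none of $1,\nu^n,\nu^{-n}$ is an eigenvalue of $\Lambda$. Therefore $h(a)=O(\delta)$.

By Gaussian elimination, every matrix of $SL_n$ near $I$ is a product of at most $n^2$ matrices of these two types, all near $I$. Using (8) again, we obtain $\|h\|\le C_1\delta$ on a neighborhood $W'\subset W$ of $I$. Now fix

$$r=c_{W'}/2,\qquad \delta=r/(2C_1).$$

One point $y\in\{y',y''\}$ satisfies $\|y-z\|\ge1/2$. Take $a(e)\in W'$ from (5) with $\xi=y-z$. Start from $y$, use $a(e)$ at step $3i-2$, and use $I$ elsewhere. The endpoint is

$$y+e+h(a(e)),\qquad\|e\|\le r.$$

For $\|e'\|\le r/2$, the continuous map $e\mapsto e'-h(a(e))$ sends the ball $\|e\|\le r$ into itself. It has a fixed point by Brouwer's theorem, so $y+e'\in\mathcal Y$. Thus $\mathcal Y$ contains a ball of radius $r/2$, and so does $\Pi\mathcal Y$. ∎

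*Proof of Theorem 1.*

**The attack.** For a large integer $K$, put $K'=\lfloor K/T\rfloor$ and $K''=\lfloor K\tau_s/\tau_D\rfloor$. Attack the interval $[0,(K'-\frac12)\tau_s)$, place zero-length attacks at the next $K''-1$ sampling instants, and repeat with period $K\tau_s$.

Assumptions 1–2 hold with $n_0=K''$ and $\kappa=K'\tau_s$. In each period the first $K_1=K'+K''-1$ packets are lost and the other $K_2=K-K_1$ are delivered. Since $K_1/K\to\rho$, (4) gives

$$\bar\lambda K_1-\alpha K_2\to\infty\quad\text{as }K\to\infty. \tag{9}$$

**The switching signals.** Let $q$ be a mode attaining $\bar\lambda$, and let $p$ attain the maximum in $H(\alpha)=R$. Let $d\ge1$ be the number of indices $i$ with $\lambda_{p,i}>-\alpha$. Take as the rows of $\Pi$ an orthonormal basis of the corresponding real invariant subspace of $A_p^\top$. Then

$$\Pi A_p=\tilde A\Pi,\qquad \operatorname{tr}\tilde A=R-d\alpha. \tag{10}$$

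Fill the first $K_1$ slots of each period with one block from Lemma 1, then mode $q$, and then $3n$ blocks. Use mode $p$ in the last $K_2$ slots. For large $K$, every choice of block parameters gives a signal in $\mathcal S(\tau_d,\varepsilon)$. All these signals have the same sampled values $\sigma(t_k)$.

**One period.** A *history* is an initial state together with such a signal up to the start of a period. Take two histories that have produced the same delivered packets and whose current states are at least $D$ apart. Measure time from the start of the period. The input on $[0,t_{K_1})$ is then the same function for all continuations of both histories. The positive constants $c_2,c_3$ below do not depend on $K$, $D$, the histories or the scheme.

Give the first block the same parameter $a$ in both histories. Up to the end of the interval in mode $q$, the difference of the states is multiplied by $e^{A_qt}\Phi_0a$, where $t=(K_1-(3n+1)\ell)\tau_s$. Since $\|e^{A_qt}\|\ge e^{\bar\lambda t}$, (6) gives an $a$ for which the distance becomes at least $c_2De^{\bar\lambda K_1\tau_s}$.

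The $j$-th of the next $3n$ blocks acts as $x_j=\Phi_0ax_{j-1}+\varphi_j(a)$. The forced response $\varphi_j$ is continuous in $a$, by dominated convergence. In the coordinates $y_j=\Phi_0^{3n-j}x_j$, these steps have the form in Lemma 2 with $V=\bigcap_{i=1}^{3n}\Phi_0^iV_0\Phi_0^{-i}$. Hence the possible values of $\Pi x(t_{K_1})$ have outer measure at least

$$\big(c_3De^{\bar\lambda K_1\tau_s}\big)^d .$$

Sort the continuations into at most $M^{K_2}$ classes according to the packets delivered in the rest of the period. By subadditivity, one class accounts for at least a fraction $M^{-K_2}$ of this measure. Within that class the input is a single function. By (10), the last $K_2$ slots therefore multiply the measure by

$$\det e^{\tilde AK_2\tau_s}=M^{K_2}e^{-d\alpha K_2\tau_s}.$$

Thus the values of $\Pi x(t_K)$ in this class have outer measure at least

$$\big(c_3De^{(\bar\lambda K_1-\alpha K_2)\tau_s}\big)^d .$$

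By (9), we can fix $K$ so that this exceeds the volume of two balls of radius $2D$ in $\mathbb R^d$. Pick one value outside the ball of radius $2D$ about the origin. Pick a second one outside both that ball and the ball of radius $2D$ about the first. We obtain two extended histories with the same delivered packets, whose states have norms and mutual distance at least $2D$.

**Iteration.** Start from $x',x''$ and repeat this step. After $j\ge1$ periods there are two histories, each extending one of the previous two, and both have states of norm at least $2^j\|x'-x''\|$. By König's lemma there is an infinite chain of such extensions. It defines the required initial state and switching signal. ∎

**Remark 1.** The attack and the sampled modes are periodic and are fixed before the scheme is chosen, so announcing them in advance does not help. The only uncertainty in $\sigma$ is a displacement of each switching instant within the jitter. The number of switches per period is bounded in terms of the matrices $A_p$ alone.

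## IV. Passive Quantized Control Without ACK

### A. Closed-Loop System With Passive Controller

If mode $p$ is active throughout slot $k$, then

$$\Delta_k:=x(t_{k+1})-e^{A_p\tau_s}x(t_k)=G_pu,\qquad G_pu=\int_0^{\tau_s}e^{A_p(\tau_s-s)}B_pu(t_k+s)\,ds .$$

By Assumption 3, each $G_p$ has a bounded linear right inverse $G_p^+$ with values in the continuous inputs. The kernels of the $G_p$ are finitely many proper subspaces. We can therefore fix a continuous input $v$ on one slot with $G_pv\ne0$ for every $p$.

A multiple of $v$ is called a *probe*. The encoder can compute the residual $\Delta_k$ from its samples, so a probe tells it that a packet has arrived. Using the plant as a return channel is an idea of Sahai and Mitter [17]. Liu et al. [18] infer attacks from zero inputs in the non-switched case.

**Lemma 3 (Quantizer).** For every $\gamma>0$ there is $C_\gamma$ with the following property. For each mode $p$ and each $t\ge0$ there is a set $\mathcal Q_p(t)$ of at most $C_\gamma e^{H(\gamma)t}$ nonzero points, of norm at most $C_\gamma$, such that every $\|x\|\le1$ has a point $\zeta\in\mathcal Q_p(t)$ with

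$$\|e^{A_pt}(x-\zeta)\|\le C_\gamma(1+t)^ne^{-\gamma t}.$$

*Proof.* This is the standard construction [1], [2]. Split $\mathbb R^n$ into invariant subspaces of $A_p$ according to the real part $\lambda'$ of the eigenvalues. On each, cover the projection of the unit ball by a grid of mesh $e^{-(\lambda'+\gamma)^+t}$ that avoids the origin. There the norm of $e^{A_pt}$ is at most a constant times $(1+t)^ne^{\lambda't}$, and $\lambda'-(\lambda'+\gamma)^+\le-\gamma$. The product of the grids has the stated properties. ∎

### B. Arbitrary Switching Instants

Let $R>R^*$. By (4), we can choose $\lambda>\bar\lambda$ and $0<\beta<\gamma<\alpha$ with

$$(1-\rho)\beta>\rho\lambda. \tag{11}$$

There are $C_0$ and $\tau_0>\tau_s$ such that every signal with dwell time $\tau_d\ge\tau_0$ satisfies

$$\|\Phi(t,s)\|\le C_0e^{\lambda(t-s)},\qquad t\ge s. \tag{12}$$

Indeed, $\Phi(t,s)$ has at most $2+(t-s)/\tau_d$ factors $e^{A_pt'}$, each bounded by a constant times $e^{(\lambda+\bar\lambda)t'/2}$. Assume $\tau_d\ge\tau_0$ from now on.

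Since $H(\gamma)<R$ and $\beta<\gamma$, we can fix an integer $L\ge3$ such that, with $\theta=e^{-\beta L\tau_s}$,

$$M^{L-2}\ge mC_\gamma e^{H(\gamma)L\tau_s},\qquad C_0C_\gamma(1+L\tau_s)^ne^{-\gamma L\tau_s}\le\theta/2. \tag{13}$$

Divide time into *rounds* $r=0,1,\dots$, each ending with the slot of its $L$-th delivered packet. Let $S_r$ be the starting time of round $r$, let $x_r=x(S_r)$, and let $w_r$ be the number of packets lost in the round. Slot $k$ is *clean* if $\sigma(t_{k+1})=\sigma(t_k)$, which means that no switch occurs in $(t_k,t_{k+1}]$. A round is clean if all its slots are. Constants $\eta>0$ and $Z>1$ will be fixed in (15).

**Decoding and control.** The controller keeps a range $E_r$, starting from $E_0$. It applies zero input when a packet is lost, and treats the delivered packets of round $r$ as follows.

- For packets $1,\dots,L-2$, it stores the symbol and applies $-\eta E_rv$.
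- Packet $L-1$, delivered in slot $k$, is a flag. If the flag is $1$, the controller reads a pair $(p,\zeta)$ from the stored symbols and applies the *reset*
$$u=-E_rG_p^+e^{A_p(t_{k+1}-S_r)}\zeta .$$
Otherwise it applies $-\eta E_rv$.
- For packet $L$, it applies $+\eta E_{r+1}v$, where
$$E_{r+1}=\begin{cases}\theta\hat E_r&\text{if the flag was }1,\\ Z\hat E_r&\text{otherwise,}\end{cases}\qquad \hat E_r=e^{\lambda w_r\tau_s}E_r. \tag{14}$$

**Encoding.** The encoder is either idle or busy. When idle it sends $0$. It becomes busy at time $0$, with $E=E_0$. Later it becomes busy at $t_{k+1}$ if it was idle in slot $k$, that slot is clean with mode $p$, and

$$\Delta_k=\eta E\,G_pv\quad\text{for some }E>0\text{ with }\|x(t_{k+1})\|\le E .$$

On becoming busy, it takes the current mode $p$ and the point $\zeta\in\mathcal Q_p(L\tau_s)$ assigned to $x/E$, where $x$ is the current state. It forms a word of $L-2$ symbols describing $(p,\zeta)$, followed by the flag $1$. This is possible by (13).

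In each slot it sends the first remaining symbol of the word, and it discards that symbol after a clean slot with $\Delta_k\ne0$. It becomes idle when the word is exhausted or a slot is not clean.

**Lemma 4 (Uniformity).**

1. If the flag of round $r$ is $1$, then $\|x_r\|\le E_r$, and the decoded pair consists of $\sigma(S_r)$ and the point assigned to $x_r/E_r$.
2. The flag of round $r$ is $1$ if $\|x_r\|\le E_r$, round $r$ is clean, and either $r=0$ or round $r-1$ is clean.

*Proof.* We show by induction over slots that three statements hold whenever the encoder is busy in round $r$. Its word was formed at $S_r$ with $E=E_r$. All earlier slots of the round were clean. The symbols it has discarded are exactly those delivered in the round.

These statements hold at time $0$. An idle encoder sends $0$, so no reset occurs while it is idle. In a clean idle slot, the residual is therefore a positive multiple of $G_pv$ exactly when the slot ends a round. In that case the multiple is $\eta$ times the new range. Hence the statements hold whenever the encoder becomes busy.

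In a clean busy slot, the residual is nonzero exactly when the packet is delivered, because $G_pv\ne0$ and $\zeta\ne0$. Hence the statements persist while the encoder stays busy.

A flag $1$ can come only from a busy encoder, which gives part 1. The word has only $L-1$ symbols, so the encoder is idle in the last slot of every round. Under the hypotheses of part 2 it therefore becomes busy at $S_r$ and delivers its whole word. ∎

**Theorem 2 (Stability).** Let Assumption 3 hold and let $R>R^*$. There are a dwell time $\tau_d$, a scheme of Strategy P and a constant $\omega>0$, all independent of $n_0$ and $\kappa$, such that (3) holds for all $\|x(0)\|\le E_0$, all switching signals with dwell time $\tau_d$, and all attacks obeying Assumptions 1–2. Only $C$ depends on $n_0$ and $\kappa$.

*Proof.* By (12) and Lemma 3, there is $\Gamma\ge1$, independent of $\eta$, $Z$, $\tau_d$ and the attack, such that throughout round $r$:

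- the free response from $x_r$ has norm at most $\Gamma e^{\lambda w_r\tau_s}\|x_r\|$;
- the response to the reset has norm at most $\Gamma\hat E_r$;
- the total response to the probes has norm at most $\Gamma\eta(\hat E_r+E_{r+1})$.

Set

$$\eta=\frac{\theta}{4\Gamma},\qquad \Omega=1+\frac{2\Gamma}{\theta},\qquad Z=2\Gamma\Omega. \tag{15}$$

Since $E_{r+1}\ge\theta\hat E_r$, the probes contribute at most $E_{r+1}/2$. We prove by induction that $\|x_r\|\le\Omega E_r$, which holds for $r=0$.

**Case 1: the flag is $1$ and the round is clean.** The free response and the reset add up to $e^{A_p(L+w_r)\tau_s}(x_r-E_r\zeta)$. By Lemmas 3 and 4, (12) and (13), this has norm at most $\theta\hat E_r/2$. Hence $\|x_{r+1}\|\le E_{r+1}$.

**Case 2: the flag is $1$ and the round is not clean.** By Lemma 4, $\|x_r\|\le E_r$. Hence $\|x_{r+1}\|\le2\Gamma\hat E_r+E_{r+1}/2\le\Omega E_{r+1}$.

**Case 3: the flag is not $1$.** There is no reset, so $\|x_{r+1}\|\le\Gamma\Omega\hat E_r+E_{r+1}/2=E_{r+1}$.

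This completes the induction. It also shows that $\|x_{r+1}\|\le E_{r+1}$ after every clean round. By Lemma 4, the flag can thus differ from $1$ only in a round that is not clean or that follows such a round. At most $2(1+S_r/\tau_d)$ of the first $r$ rounds are of these kinds.

Let $w$ be the number of packets lost before $S_r$, so that $rL\tau_s=S_r-w\tau_s$. From (14) and (2),

$$\begin{aligned}\log\frac{E_r}{E_0}&\le-\beta(S_r-w\tau_s)+\lambda w\tau_s+2\Big(1+\frac{S_r}{\tau_d}\Big)\log\frac Z\theta\\ &\le(\beta+\lambda)\bar\kappa\tau_s+2\log\frac Z\theta-\omega S_r,\end{aligned}$$

where

$$\omega=(1-\rho)\beta-\rho\lambda-\frac{2}{\tau_d}\log\frac Z\theta .$$

By (11), $\omega>0$ for all large $\tau_d$. By (2), each round has at most $(L+\bar\kappa)/(1-\rho)$ slots. Hence $\|x(t)\|$ is at most a constant times $E_r$ throughout round $r$, and (3) follows. ∎

### C. Switching at Sampling Instants

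We now take $\varepsilon=0$, as proposed in [12, Corollary 1]. The switching history can then be transmitted exactly.

**Theorem 3 (Aligned switching).** Let Assumption 3 hold. If $R>R^0$, the conclusion of Theorem 2 holds for the signals in $\mathcal S(\tau_d,0)$. If $R<R^0$, then $R$ is not sufficient for Strategy A with $\varepsilon=0$.

*Proof.* **Part I: necessity.** This is the classical volume argument. Hold a mode $p$ attaining $H(0)$, and use the attack from the proof of Theorem 1. Define $\Pi$ as there, using the eigenvalues with positive real part.

In $j$ periods the controller can generate at most $M^{jK_2}$ inputs. One of them is shared by a set of initial states whose projection has outer measure at least a constant times $M^{-jK_2}$. The flow multiplies this measure by $e^{H(0)jK\tau_s}$. If $R<R^0$ and $K$ is large, the product is unbounded in $j$, which contradicts (3).

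**Part II: sufficiency.** Choose $\rho'\in(\rho,1)$ and $\gamma>0$ with $H(\gamma)<(1-\rho')R$. Divide time into *frames* $[t_{jf},t_{(j+1)f})$ of $f$ slots, and take

$$\tau_d>\frac{f\tau_s}{1-\rho/\rho'}. \tag{16}$$

A closed frame contains at most one switch, so $\sigma$ has at most $m^2f$ possible forms on it. Apply Lemma 3 before and after the switch. For large $f$, this covers the image of the unit ball under the transition matrix of the frame by at most $C_\gamma^2e^{H(\gamma)f\tau_s}$ balls of radius $1/2$. Fix $f$ so large that, in addition, $L=\lfloor(1-\rho')f\rfloor$ satisfies

$$M^{L-1}\ge m^2fC_\gamma^2e^{H(\gamma)f\tau_s}.$$

*Messages.* The encoder can compute the free response $z(t)=\Phi(t,0)x(0)$ from its samples. At time $t_{jf}$ it forms message $j$, of $L-1$ symbols. Message $0$ gives $\sigma(0)$. Message $j\ge1$ gives $\sigma$ on $[t_{(j-1)f},t_{jf}]$ and the index of a covering ball. Starting from $\hat z_0=0$, and translating and rescaling the covering at each step, these messages determine estimates with

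$$\|z(t_{jf})-\hat z_j\|\le2^{-j}E_0 .$$

Each message, followed by one flag, joins a first-in first-out queue. Each symbol is repeated until it is delivered, and $0$ is sent when the queue is empty. The flag of message $j$ is recomputed at each attempt. It equals $1$ if the current slot $k$ lies in frame $j$ and $\sigma(t_k)=\sigma(t_{jf})$, and $0$ otherwise. The controller can track the length of the queue from the arrival times.

*Control.* Suppose that a flag $1$ for message $j$ arrives in slot $k$. The controller then knows $\sigma$ on $[0,t_{k+1})$, and so it knows the forced response $x(t_k)-z(t_k)$. It computes

$$\hat x=\big(x(t_k)-z(t_k)\big)+\Phi(t_k,t_{jf})\hat z_j .$$

If $\hat x\ne0$, it applies $-G_p^+e^{A_p\tau_s}\hat x$, where $p=\sigma(t_k)$. In every other slot of frame $j$ with a delivered packet, it applies the probe $2^{-j}E_0v$.

The mode is constant on every slot, so $\Delta_k\ne0$ exactly when packet $k$ is delivered. The encoder therefore needs no ACK. After a flag $1$ in frame $j$,

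$$\|x(t_{k+1})\|\le C_2\,2^{-j}E_0 \tag{17}$$

for a constant $C_2$.

*Frequency of flags.* Call frame $j$ *late* if the queue is not empty at its end. During the first $i$ frames of a maximal run of late frames, the queue is never empty and fewer than $iL$ packets are delivered. More than $\rho'if$ packets are therefore lost. By (2), every run has length at most $i_0=\bar\kappa/((\rho'-\rho)f)$.

Take any $i$ consecutive frames. If the first is late, extend the window back to the start of its run. Applying (2) again shows that at most

$$\frac{\bar\kappa+\rho(i+i_0)f}{\rho'f}$$

of the frames are late. At most $1+if\tau_s/\tau_d$ contain a switch. By (16), these two counts sum to less than $i$ once $i$ exceeds a constant depending on $\bar\kappa$.

A frame that is not late and contains no switch produces a flag $1$. Hence (17) recurs within a bounded number of frames. Only probes act in between, so $\|x(t)\|$ is at most a constant times $2^{-j}E_0$ throughout frame $j$. This gives (3) with $\omega=(\log2)/(f\tau_s)$. ∎

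Theorems 1–3 combine into the following statement.

**Corollary 1 (Data-rate theorem).** Let Assumptions 3 and 4 hold. Put $R_c=R^*$ if $\varepsilon>0$, and $R_c=R^0$ if $\varepsilon=0$. For both Strategy A and Strategy P, the rate $R$ is sufficient if $R>R_c$ and is not sufficient if $R<R_c$.

**Remark 2.** The identity

$$(1-\rho)R^*=\max_p\sum_i\big((1-\rho)\lambda_{p,i}+\rho\bar\lambda\big)^+$$

shows that, during an attack, every direction is charged at the largest growth rate of any mode. It gives $R^0\le R^*\le n\bar\lambda/(1-\rho)\le nR^0$. It also gives $(1-\rho)R^*\to n\bar\lambda$ as $\rho\to1$. If each mode has at most one eigenvalue with positive real part, then $R^*/R^0\to n$.

For comparison, as $\tau_d\to\infty$ the conditions of [12, Theorem 1 and Corollary 1] require $R\ge n\bar\lambda/(1-\rho)$, together with ACK and additional mode data.

**Remark 3.** Corollary 1 leaves the case $R=R_c$ open. It also does not give the critical rate for a prescribed triple $(\tau_d,n_0,\kappa)$, since the bursts in Theorem 1 are long compared with $\tau_d$. The schemes of this section use exact state samples, and their input need not be constant on a slot. They achieve the convergence (3), which is relative to $E_0$. They do not achieve Lyapunov stability, because the probes move even the zero state.

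## V. Numerical Example

Consider the plant of [12, Example B], where

$$A_1=\begin{bmatrix}3.3968&1.4663\\3.0711&-3.2308\end{bmatrix},\qquad A_2=\begin{bmatrix}-0.2915&-3.4221\\-0.2891&-3.6517\end{bmatrix}.$$

Its input matrices are invertible, so Assumption 3 holds. The commutator $[A_1,A_2]$ and the traceless parts of $A_1$ and $A_2$ are linearly independent, so Assumption 4 holds.

The eigenvalues are approximately $4.018,\,-3.852$ for $A_1$ and $-0.019,\,-3.924$ for $A_2$. Hence

$$R^0\approx\frac{4.018}{1-\rho},\qquad R^*\approx\max\Big\{\frac{4.018}{1-\rho},\ 0.166+\frac{8.036\,\rho}{1-\rho}\Big\}.$$

The stable eigenvalue of $A_1$ begins to cost bits at $\rho\approx0.49$.

**Table II. Critical rates in nats per unit time**

| $\rho$ | 0.4 | 0.6 | 0.8 | 0.9 |
|---|---|---|---|---|
| $R^0$ (no jitter) | 6.70 | 10.05 | 20.09 | 40.18 |
| $R^*$ (positive jitter) | 6.70 | 12.22 | 32.31 | 72.49 |

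For $\tau_s=0.1$ and $\rho=0.8$, the smallest sufficient alphabet has $8$ symbols when switches occur exactly at sampling instants. Under any positive jitter it has $26$ symbols, with or without ACK.

## VI. Conclusion

The critical data rate under DoS attack has been determined for noise-free, generic switched linear systems with controllable modes, large dwell time and arbitrary attack offsets. It is the same for active and passive controllers, and for networks with and without ACK. It does depend on whether switches occur exactly at sampling instants, because uncertain instants spread the fastest growth over all directions of the state space. The critical rates for a prescribed dwell time and burst length, for plants that violate Assumption 4, and for noisy measurements are not determined here.
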